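# Comparing finite-state inference types is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Many models for learning recursive functions arise from Gold's identification in the limit by a rule about the hypotheses: they must be total, consistent, changed at most $m$ times, and so on. We call an inference type *regular* if a finite automaton can check its rule by reading a fixed list of such attributes for each hypothesis.

Every separation of two regular types is shown to lift to a strong separation in uniform learning with an acceptable hypothesis space. The witness is a fixed recursive set of descriptions of singleton classes.

The main result is that no algorithm tells which regular types are separated. There is a fixed regular type and, effectively for each infinite recursive binary tree, a regular subtype which coincides with it exactly if the tree has a recursive path. This holds for classical learning and for uniform learning with acceptable or freely chosen hypothesis spaces. Hence inclusion of regular types is $\Sigma_3$-hard, and neither the inclusions nor the separations can be enumerated. Moreover, some separated regular types coincide relative to almost every oracle.

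## 1 Introduction

Inductive inference studies machines which read the values of a recursive function one by one and answer with programs. In Gold's model $Ex$ [11] the answers must converge to a program for the function. Refinements of this model impose further constraints. Zilles [20] distinguishes three kinds, concerning

- the sequence of hypotheses, for instance the number of mind changes,
- the quality of single hypotheses regardless of the data seen, for instance totality, and
- the relation of hypotheses to the data, for instance consistency.

Each constraint determines an *inference type*, the collection of all classes learnable under it. The first question about a new constraint is whether it costs learning power. A type $I$ is *separated* from a type $J$ if some class belongs to $I$ but not to $J$. Much of the field consists of such separations and of the maps assembled from them, see for example [8,13].

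The same question arises in *uniform learning* [18,19], where a meta-learner receives a description of a class and must then learn that class. For a list of standard types, Zilles [20] showed that the classical separations reappear on this level. They even become *strong*, a term due to Case, Chen and Jain [6]:

*one fixed set of descriptions of $J$-learnable classes can be added to any set uniformly learnable under both types, so that uniform $I$-learning stays possible while uniform $J$-learning fails.*

She presents this as evidence for universal dependencies in inductive inference. Her proofs treat the types pair by pair, which leaves two questions. Do the dependencies carry over for all constraints of the three kinds? And is there a general method for finding them?

We answer both for the *regular* types. Here an $Ex$-learner is observed by a finite automaton, which is told in each step whether the hypothesis is new, total, correct, consistent, and so on. This covers all types in [20] except $Bc$ and $Bc^*$, which do not demand convergence.

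The first answer is yes. Every separation of regular types becomes a strong separation in uniform learning with an acceptable hypothesis space, and singleton classes suffice (Theorem 15).

The second answer, our main result, is no (Theorems 16 and 17):

*it is undecidable, and indeed $\Sigma_3$-hard, whether adding a finite-state constraint to one fixed regular type leaves its learning power unchanged.*

The types involved use a single deterministic learner, allow no errors in the final program, and mention one attribute of each of the three kinds.

Earlier work pointed towards an algorithm. Kummer and Stephan [15] reduce inclusion problems in parallel learning to finite games. Ambainis et al. [2] decide inclusion for teams of finite learners, and Ambainis [1] decides equivalence of success probabilities in Popperian finite learning. Games with finite-state winning conditions are solvable, too [5]. Hardness results such as those of Beros [3] concern a different problem, in which the criterion is fixed and the input is a program for a class. Here the input consists of finite automata only.

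The proof rests on a counting effect. An automaton follows one target function and cannot count. But a hypothesis issued on a common initial segment of many targets is correct for at most one of them, a fact familiar from team learning [1,14]. Suppose the learner has exactly as many usable hypotheses as there are targets, and the automaton demands that the correct one be repeated at a position of a prescribed sort. Then the repetitions form an injection. Two injections give an equation, and equations suffice to simulate counters. Checking counters by forward and backward matchings is known from the logic of data words [10]. In our setting the matchings are spread over many learning processes, and the automaton sees only one pair in each.

Sections 2 and 3 introduce the models. Section 4 contains the simulation of counter machines, and Section 5 derives the separation and undecidability results.

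## 2 Preliminaries

### 2.1 Notations

For recursion theory see [17]. A *recursive* function is total. The code of $(f(0),\dots,f(n))$ is written $f[n]$. Functions are also written as sequences of values, with $\uparrow$ for "undefined". A *numbering*, or *hypothesis space*, is a two-place partial-recursive function $\psi$, regarded as the list $\psi_0,\psi_1,\dots$ We fix an acceptable numbering $\tau$ and write $W_x$ for the domain of $\tau_x$.

A *tree* is a prefix-closed set of binary strings, and *paths* are always infinite. A recursive tree is given by a decision procedure.

A set of infinite words is *$\omega$-regular* if a Büchi automaton accepts it. By Büchi's theorem [4], such an automaton can be computed from any monadic second-order sentence about the order and the letters of a word.

### 2.2 Inductive inference models

An *inductive inference machine* (IIM) is a partial-recursive function which maps codes $f[n]$ to numbers or to the sign "?". We let $\psi_?$ be the empty function. An IIM $M$ *$Ex$-learns* a recursive function $f$ with respect to $\psi$ if all values $M(f[n])$ are defined and converge to a $\psi$-program for $f$.

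The attributes below are taken from [20, Definitions 1, 4 and 5]. In the terminology used there, "predictive" means consistent for $f[n+1]$.

**Definition 1** *Let $M(f[n])$ be defined for all $n$, and let $h_n=\psi_{M(f[n])}$. Step $n$ is called*

- *void, if $M(f[n])=?$;*
- *new, if $n>0$ and $M(f[n])\ne M(f[n-1])$;*
- *total, if $h_n$ is total;*
- *correct, if $h_n=f$;*
- *convergently incorrect, if $h_n\not\subseteq f$;*
- *consistent, if $h_n(x)=f(x)$ for all $x\le n$;*
- *conform, if $h_n(x)$ is undefined or equals $f(x)$ for all $x\le n$;*
- *predictive, if $h_n(x)=f(x)$ for all $x\le n+1$.*

*The record of $M$ on $f$ is the infinite word whose $n$-th letter is the set of attributes of step $n$.*

Let $z$ be the letter $\{\text{total, correct, consistent, conform, predictive}\}$. A learner which always returns the same correct program has the record $z^\infty$.

**Definition 2** *Let $L$ be an $\omega$-regular set containing $z^\infty$. An IIM $Ex[L]$-learns $f$ with respect to $\psi$ if it $Ex$-learns $f$ and its record on $f$ belongs to $L$. A class belongs to $Ex[L]$ if one IIM $Ex[L]$-learns all its members with respect to one hypothesis space. The types $Ex[L]$ are called regular.*

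A regular type is always given together with an automaton for $L$. It contains all singletons and is closed under subclasses. Programs of any hypothesis space can be translated into $\tau$ effectively and injectively, which leaves all records unchanged. So $\tau$ is meant whenever no hypothesis space is named.

**Example 3** The types $Total$, $Cons$ and $Conf$ require every step to be non-void and, respectively, total, consistent or conform. $Cex$ requires every step to be correct or convergently incorrect. $Ex_m$ requires that the void steps form an initial segment and that at most $m$ new steps follow a non-void step. Conservative learning forbids a new step directly after a predictive one. All these constraints are regular, as are their finite conjunctions and disjunctions.

## 3 The model of uniform learning

### 3.1 Definitions

Fix a three-place acceptable numbering $\varphi$. Each number $d$ gives a numbering $\varphi^d$ and *describes* its *recursive core* $R_d$, the class of total functions in $\varphi^d$. A *meta-IIM* $M$ is a partial-recursive function which yields an IIM $M_d$ when its first input is fixed to $d$. Let $M^0,M^1,\dots$ be an effective list of all meta-IIMs.

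**Definition 4** [20] *Let $I$ be a regular type. A set $D$ of descriptions belongs to $UniI$ if there is a meta-IIM $M$ such that, for all $d\in D$, $M_d$ $I$-learns $R_d$ with respect to $\tau$. For $resUniI$ the hypothesis space is $\varphi^d$ instead. For $extUniI$ it may be any hypothesis space, depending arbitrarily on $d$.*

By translation into $\tau$ we have $resUniI\subseteq UniI\subseteq extUniI$.

**Definition 5** *A set $D^*$ strongly separates $UniI$ from $UniJ$ if $R_d\in J$ for all $d\in D^*$, and $D\cup D^*\in UniI\setminus UniJ$ for every $D\in UniI$. The definition for $extUni$ is analogous.*

### 3.2 Helpful results

We use the recursion theorem in the following form. For every effective family of numberings $\eta^{i,d}$ there is a strictly increasing recursive function $fp$ with
$$\varphi^{fp(i)}=\eta^{i,fp(i)}\quad\text{for all } i.$$
Indeed, the recursion theorem with parameters gives an injective recursive $p$ with $\varphi^{p(i,j)}=\eta^{i,p(i,j)}$, and $j$ can be chosen to make the values increase. In particular, the value set of $fp$ is recursive.

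The first lemma is the argument of [20, Theorem 17(1)].

**Lemma 6** *Let $D^*$ be recursive and describe only classes in $J$. If $D^*\in UniI\setminus UniJ$, then $D^*$ strongly separates $UniI$ from $UniJ$. The same holds for $extUni$.*

*Proof.* To learn $D\cup D^*$, decide whether the description lies in $D^*$ and run the corresponding meta-IIM. No superset of $D^*$ is uniformly $J$-learnable. □

For a partial function $h$, let $h^d$ result from $h$ by replacing the value $h(0)$, if defined, with $\langle d,h(0)\rangle$.

**Lemma 7** *Let $I$ be regular and let $C_0,C_1,\dots$ be classes of recursive functions. There is a meta-IIM $M$ such that each $M_d$ $I$-learns $C_d$ if and only if $\{f^d\mid d\ge0,\ f\in C_d\}\in I$.*

*Proof.* Given $M$, decode $d$ and $f[n]$ from $f^d[n]$, and replace the hypothesis $h$ of $M_d$ by $h^d$.

Conversely, given $d$ and $f[n]$, run the learner for the coded class on $f^d[n]$ and change its hypothesis $g$ at the argument $0$ only. The new value is undefined if $g(0)$ is undefined, is $f(0)$ if $g(0)=f^d(0)$, and is $f(0)+1$ otherwise.

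In both directions the new hypothesis is right, wrong or undefined at exactly the same arguments as the old one. Translate programs injectively and keep "?". Then the record is unchanged. □

**Lemma 8** *Given an automaton for $I$, an IIM $M$ and a number $x$, the oracle $\emptyset''$ decides whether $\tau_x$ is total and $I$-learned by $M$.*

*Proof.* The oracle decides whether $\tau_x$ is total, whether $M$ is defined on all its initial segments, and whether $M$ converges. It then finds the point of convergence and tests the final program. If that program is correct, the record has the form $uz^\infty$. Each attribute of a step is decidable in $\emptyset''$, so $u$ can be computed. It is decidable whether a given automaton accepts $uz^\infty$. □

## 4 Results on learning with foresight

Divide the steps into *frames*, where frame $r$ consists of the steps $6r,\dots,6r+5$. The hypothesis $h_{6r}$ is the *lead* of frame $r$, and $h_{6r+1}$ is its *echo*.

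A step which is not predictive is a *failure*. A failure is *critical* if it is the first step of a frame. A frame is *timely* if neither it nor any earlier frame contains a failure.

Our fixed type permits a critical failure only to a learner which has proposed the right explanation before failing at all.

**Definition 9** *$Fore$ is the regular type with the following constraint: if there is a critical failure, then some timely frame has a correct lead.*

The subtypes of $Fore$ will make the learner spell out a computation. We use the alphabet
$$\Gamma=\{0,1,a_{in},a_{out},b_{in},b_{out}\},$$
where $0$ and $1$ are called *markers*. Cutting a word after each marker splits it into *blocks* $B_0,B_1,\dots$ A block is *complete* if it ends with a marker. The block $B_{-1}$ and all blocks beyond the end of the word are empty. We write $|B|_\gamma$ for the number of occurrences of $\gamma$ in $B$.

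From now on $K\subseteq\Gamma^*$ is a nonempty prefix-closed regular language.

**Definition 10** *A finite word is sound if it belongs to $K$ and, for all $s\ge0$ and $c\in\{a,b\}$,*
$$|B_s|_{c_{in}}\le |B_{s-1}|_{c_{out}},$$
*with equality whenever $B_s$ is complete. An infinite word is sound if all its finite prefixes are.*

Prefixes of sound words are sound.

**Lemma 11** *From a recursive tree $T$ one can compute an automaton for a language $K$ such that every sound infinite word computes a path of $T$, and every path of $T$ computes a sound infinite word.*

*Proof.* Consider machines with two counters $a,b$, both initially zero. An instruction may increment a counter, halt, or choose one of two successor states. It may also test a counter, going to one state if it is zero, and otherwise decrementing it and going to another.

By Minsky's simulation of Turing machines [16], we can compute such a machine which chooses one bit after another. After each choice it checks whether the string chosen so far lies in $T$, and halts if not. Its infinite runs correspond to the paths of $T$, effectively in both directions.

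Write a step of this machine as a block
$$(a_{in}a_{out})^x\,u_a\,(b_{in}b_{out})^y\,u_b\,m .$$
Here $u_c=c_{out}$ if $c$ is incremented, $u_c=c_{in}$ if $c$ is decremented, and $u_c$ is empty otherwise. A test which finds $c$ to be zero has no letters $c_{in},c_{out}$. The marker $m$ is the chosen bit, or $0$ if there is no choice. The numbers of letters $c_{in}$ and $c_{out}$ represent the values of $c$ before and after the step.

A finite automaton can check that a sequence of such blocks follows the program from its initial state, without comparing values in different blocks. Let $K$ consist of all prefixes of these sequences.

Every infinite run gives a sound infinite word. Conversely, a sound infinite word has no infinite block, since such a block would contain some $c_{in}$ infinitely often. So all its blocks are complete. The equations in Definition 10 then say that the counters start at zero and are passed on correctly. Hence the word represents an infinite run. □

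The *signal* of frame $r$ is the triple of bits telling which of the steps $6r+3,6r+4,6r+5$ are new. Assign six different signals other than $000$ to the letters of $\Gamma$. A frame with one of these signals *carries* the corresponding letter, and any other frame is *blank*. A sequence of frames *spells* the word formed by its letters, skipping blank frames.

**Definition 12** *Consider a record with a failure. Let $v$ be the word spelled by the timely frames, with blocks $B_0,B_1,\dots$ A timely frame carrying a letter of $B_s$ is supported if*

- *the letter is a marker, or*
- *the letter is $c_{in}$, and some frame carrying a letter $c_{out}$ of $B_{s-1}$ has a correct echo, or*
- *the letter is $c_{out}$, and either $B_{s+1}$ is not complete or some frame carrying a letter $c_{in}$ of $B_{s+1}$ has a correct echo.*

*$Fore_K$ is the type with the following constraint: if there is a critical failure, then $v\in K$ and some supported frame has a correct lead.*

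Positions modulo 6, membership of $v$ in $K$ and adjacency of blocks are expressible in monadic second-order logic. So $Fore_K$ is regular, and its automaton can be computed from one for $K$. The constraint mentions only the attributes *new*, *correct* and *predictive*. It implies the constraint of $Fore$, since supported frames are timely.

The next two theorems show that the cost of this stronger constraint depends on whether a sound infinite word can be computed.

**Theorem 13** *Let $w=w_0w_1\dots$ be a sound infinite word.*

*(1) Suppose $w$ is recursive. From an IIM $N$ one can compute an IIM $M$, and from $N$ and a hypothesis space $\psi$ one can compute a hypothesis space $\psi'$, with the following property. If $N$ $Fore$-learns $f$ with respect to $\psi$, then $M$ $Fore_K$-learns $f$ with respect to $\psi'$.*

*(2) Whether or not $w$ is recursive, a class belongs to $Fore_K$ if some IIM $Fore$-learns it with a common finite bound on the number of new steps.*

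*Proof. ad (1).* Pair the $\ell$-th letter $c_{out}$ in each block of $w$ with the $\ell$-th letter $c_{in}$ in the next block. By soundness, every position $j$ not holding a marker gets exactly one partner $j^*$. For markers let $j^*=j$. The map $j\mapsto j^*$ is recursive, and $j^{**}=j$.

For a segment $\sigma=f[n]$ define the *forecast* $F_\sigma$. It agrees with $\sigma$ on $0,\dots,n$, and
$$F_\sigma(x+1)=\psi_{N(F_\sigma[x])}(x+1)\quad\text{for } x\ge n,$$
as long as these values are defined. Induction gives:

(∗) If the steps $n,\dots,t$ of $N$ on $f$ are predictive, then $F_{f[n]}$ agrees with $f$ on $0,\dots,t+1$.

Call frame $r$ *busy* if $r=0$ or one of the steps $6r-5,\dots,6r$ of $N$ is new. This depends only on $f[6r]$. Number the busy frames $0,1,2,\dots$

If $\sigma=f[6r]$ and $r$ is busy frame number $j$, define a further function $G_\sigma$. For $x\le 6r+2$ let $G_\sigma(x)=F_\sigma(x)$. For larger $x$, run $N$ on $F_\sigma[0],F_\sigma[1],\dots$ until busy frame number $j^*$ appears. If this is frame $r^*$, let
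$$G_\sigma(x)=\psi_{N(F_\sigma[6r^*])}(x).$$
Thus $G_\sigma$ copies the lead of the partner frame, which may lie in the past or in the future.

*Definition of $M$ and $\psi'$.* Let
$$\psi'_{\langle\sigma,0\rangle}=\psi_{N(\sigma)},\qquad \psi'_{\langle\sigma,1\rangle}=G_\sigma,\qquad \psi'_{\langle\sigma,2\rangle}=\psi'_{\langle\sigma,3\rangle}=F_\sigma ,$$
and let all other programs compute the empty function.

In a frame which is not busy, $M$ repeats its previous output. In busy frame number $j$, beginning with the input $\sigma$, it first returns $\langle\sigma,0\rangle$, $\langle\sigma,1\rangle$, $\langle\sigma,2\rangle$. In the last three steps it either repeats its output or switches between $\langle\sigma,2\rangle$ and $\langle\sigma,3\rangle$, so as to give the signal of $w_j$. Note that $M$ does not depend on $\psi$. *End definition.*

The non-blank frames of $M$ are exactly the busy ones, and they spell a prefix of $w$. Now let $N$ $Fore$-learn $f$. We verify four claims.

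(i) $M$ $Ex$-learns $f$.

(ii) If $N$ has no failure up to step $t$, then neither has $M$.

(iii) Every critical failure of $M$ is a failure of $N$.

(iv) The record of $M$ satisfies the constraint of $Fore_K$.

*ad (i).* As $N$ converges, there is a last busy frame $r$. No step of $N$ after $6r$ is new, so $N$ is correct from step $6r$ on. By (∗), $F_{f[6r]}=f$, and $M$ converges to a program for this function.

*ad (ii).* It suffices to consider step $t$ itself. Let $r$ be the last busy frame with $6r\le t$. If $t=6r$, then $M$ and $N$ conjecture the same function. Otherwise the hypothesis of $M$ agrees with $F_{f[6r]}$ on $0,\dots,t+1$, and (∗) applies.

*ad (iii).* Suppose step $6r$ of $N$ is predictive. If frame $r$ is busy, $M$ conjectures the same function. Otherwise let $r_0<r$ be the last busy frame before $r$. Then $N$ keeps one hypothesis during the steps $6r_0,\dots,6r$, so all these steps are predictive. In step $6r$, $M$ conjectures $F_{f[6r_0]}$, which is predictive by (∗).

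*ad (iv).* Suppose $M$ has a critical failure. The word $v$ spelled by its timely frames is a prefix of $w$, so $v\in K$.

By (iii), $N$ has a critical failure. Hence it has a timely frame $r$ with a correct lead. The last busy frame up to $r$ has the same lead, so we may assume that $r$ is busy, say with number $j$. By (ii), frame $r$ is timely for $M$ as well. It carries $w_j$, and its lead is correct. It remains to show that it is supported.

This is immediate if $w_j$ is a marker, or if $w_j=c_{out}$ and the next block of $v$ is not complete. In the remaining cases position $j^*$ lies in $v$. Let $r'$ be busy frame number $j^*$ and let $\sigma'=f[6r']$. Frame $r'$ is timely for $M$ and carries a letter as required in Definition 12. We show that its echo $G_{\sigma'}$ equals $f$.

Step $6r'+1$ of $M$ is predictive, so $G_{\sigma'}$ agrees with $f$ on $0,\dots,6r'+2$. Moreover $F_{\sigma'}[6r]=f[6r]$. This is trivial if $r<r'$. If $r>r'$ it follows from (∗), because frame $r$ is timely for $N$. So the search for busy frame number $j^{**}=j$ finds frame $r$. On all larger arguments $G_{\sigma'}$ therefore copies $\psi_{N(f[6r])}=f$. *qed (1).*

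*ad (2).* If $N$ has at most $m$ new steps on each function in the class, there are at most $m+1$ busy frames. The construction then uses $w_j$ and $j^*$ only for $j\le m$, and a finite table supplies these. *qed (2).* □

**Theorem 14** *Suppose there are sound infinite words, but none is recursive. From an IIM $M$ one can compute a numbering $\eta$ and an IIM $N$ such that the recursive core $U$ of $\eta$ satisfies:*

*(1) $N$ $Fore$-learns $U$ with respect to $\eta$;*

*(2) $M$ does not $Fore_K$-learn $U$ with respect to any hypothesis space;*

*(3) $U\in Fore_K$.*

*Proof.* Run $M$ on $0^\infty$ and watch its signals. Say that $M$ is *caught by time $t$* if, for some $q\le t$, its outputs in the first $q$ frames are computed within $t$ computation steps, and these frames include a blank one or spell a word which is not sound.

Let $R\ge1$ be the least such $t$, and let $R=\infty$ if there is none. The relation $R\le t$ is decidable. If $R$ is finite, put
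$$g_j=0^{6R+1}\,j\,0^\infty\quad\text{for } 0\le j\le R.$$

*Construction of $\eta$ and $N$.* The numbering $\eta$ lists the following functions, for all $r,t\ge0$:

- $s_r=0^{6r+2}\,1\,0^\infty$;
- $e_t=0^{t+2}\uparrow^\infty$;
- $p_r$, which equals $g_{r+1}$ if $r<R<\infty$, and $0^{6r+2}\uparrow^\infty$ otherwise;
- $o$, which equals $g_0=0^\infty$ if $R<\infty$, and is empty otherwise.

This is effective, since $p_r$ and $o$ can wait for $R$ to be found. The class $U$ consists of all $s_r$ and, if $R$ is finite, of $g_0,\dots,g_R$.

On the input $0^{t+1}$, the learner $N$ conjectures $o$ if $6R\le t$. If $t<6R$, it conjectures $p_r$ in case $t=6r$, and $e_t$ in case $t$ is not divisible by 6.

Once a nonzero value has appeared, only the first such value matters. If it is at the argument $6r+2$, $N$ conjectures $s_r$. If it is a value $j$ at any other argument, $N$ conjectures $p_{j-1}$. *End construction.*

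*ad (1).* $N$ converges correctly on every function in $U$. On $s_r$ its only failure is step $6r+1$, which is not critical. On $g_0$ it has no failure. On $g_j$ with $j\ge1$ its only failure is step $6R$. Then frame $j-1$ is timely and has the correct lead $p_{j-1}$. *qed (1).*

*ad (2).* Assume that $M$ $Fore_K$-learns $U$ with respect to some hypothesis space. Since all $s_r$ belong to $U$, $M$ is defined on every initial segment of $0^\infty$. If it were never caught, its frames would spell a recursive sound infinite word. So $R$ is finite.

In the steps $0,\dots,6R$, $M$ behaves on each $g_j$ as on $0^\infty$. Its hypothesis in step $6R$ is predictive for at most one of these $R+1$ functions. Choose a set $G$ of $R$ of them on which step $6R$ is a failure. This failure is critical.

Whether a step before $6R$ is a failure does not depend on the member of $G$. So all members of $G$ have the same timely frames, which are among $0,\dots,R-1$. They also have the same word $v$, and $v\in K$.

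Each of the $R$ functions in $G$ must be the lead of a non-blank timely frame. Hence all frames $0,\dots,R-1$ are timely and non-blank, and their leads are the members of $G$, each occurring once.

Let $g$ be the lead of frame $r<R$. In the record on $g$, no other timely frame has a correct lead. So frame $r$ is supported in that record.

Fix $s$ and $c$. It follows that the lead of every frame carrying a letter $c_{in}$ of $B_s$ equals the echo of some frame carrying a letter $c_{out}$ of $B_{s-1}$. These leads are pairwise different functions, so
$$|B_s|_{c_{in}}\le|B_{s-1}|_{c_{out}}.$$
If $B_s$ is complete, then likewise the lead of every frame carrying a letter $c_{out}$ of $B_{s-1}$ equals the echo of some frame carrying a letter $c_{in}$ of $B_s$. This gives the reverse inequality.

Thus the first $R$ frames are non-blank and spell a sound word. All prefixes of that word are sound, so $M$ is not caught by time $R$, a contradiction. *qed (2).*

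*ad (3).* If $R=\infty$, then $N$ has no critical failure on $U$ and is itself a $Fore_K$-learner. If $R$ is finite, $N$ has at most $6R+1$ new steps on each function in $U$, and Theorem 13(2) applies. *qed (3).* □

## 5 Strong separation results

We first state the results and then prove them. Theorem 15 extends [20, Theorem 24(1)–(3)] from the convergent types listed there to all regular types.

**Theorem 15** *For regular types $I$ and $J$ the following are equivalent.*

*(1) $I\not\subseteq J$.*

*(2) $UniI\not\subseteq UniJ$.*

*(3) Some recursive set $D^*$, describing only singletons, strongly separates $UniI$ from $UniJ$.*

For a recursive tree $T$, write $Fore_T$ for $Fore_K$, where $K$ is given by Lemma 11. An automaton for $Fore_T$ can be computed from $T$.

**Theorem 16** *Let $T$ be an infinite recursive tree.*

*(1) If $T$ has a recursive path, then*
$$Fore=Fore_T,\qquad UniFore=UniFore_T,\qquad extUniFore=extUniFore_T .$$

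*(2) Otherwise $Fore\not\subseteq Fore_T$. Moreover, there is a recursive set $D^*\in resUniFore$ which strongly separates $UniFore$ from $UniFore_T$, and also $extUniFore$ from $extUniFore_T$.*

**Theorem 17** *Given automata for regular types $I$ and $J$, each of the problems*
$$I\subseteq J,\qquad UniI\subseteq UniJ,\qquad extUniI\subseteq extUniJ$$
*is $\Sigma_3$-hard, and so are the corresponding equality problems. This holds even if $I=Fore$ and the constraint of $J$ implies that of $Fore$. The first two inclusion problems belong to $\Sigma_4$.*

**Corollary 18** *Consider any recursively axiomatized theory of arithmetic which proves only true sentences. Some true equality and some true separation of regular types are unprovable in it.*

For an oracle $X$, let $I^X$ be the type obtained when targets, learners and hypothesis spaces are all computable relative to $X$.

**Corollary 19** *For an infinite recursive tree $T$, we have $Fore^X=Fore_T^X$ if and only if $X$ computes a path of $T$. In particular, there are two different regular types which coincide relative to almost every oracle.*

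Kummer [14] measures separations of teams by the oracles which the weaker side needs to overcome them. In Corollary 19 both sides receive the same oracle, so the separation itself fails to relativize.

The proof of Theorem 15 keeps the fixed point construction of [20]. It replaces the individual diagonalizations by one search relative to $\emptyset''$. Hoyrup and Rojas [12] use the recursion theorem in a related way to limit what a program reveals about the object it computes.

*Proof of Theorem 15.* Taking $D=\emptyset$ shows that (3) implies (2). If $D\in UniI\setminus UniJ$, then $\{f^d\mid d\in D,\ f\in R_d\}\in I\setminus J$ by Lemma 7. So (2) implies (1).

Assume (1). Let $N$ $I$-learn a class outside $J$, and let $C$ be the class of all recursive functions which $N$ $I$-learns. Then $C\notin J$. So for all $i,d$ there is a least number $x(i,d)$ such that $\tau_{x(i,d)}$ belongs to $C$ and is not $J$-learned by $M^i_d$.

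By Lemma 8 the function $x(i,d)$ is recursive in $\emptyset''$, so its graph is $\Sigma_3$. Hence there is a recursive $g$ with
$$x=x(i,d)\iff W_{g(i,d,x,y)}\text{ is infinite for some } y.$$
Define
$$\eta^{i,d}_{\langle x,y\rangle}(n)=\begin{cases}\tau_x(n), & \text{if } W_{g(i,d,x,y)}\text{ has at least } n \text{ elements},\\ \uparrow, & \text{otherwise.}\end{cases}$$
The recursive core of $\eta^{i,d}$ is $\{\tau_{x(i,d)}\}$.

Let $D^*$ be the value set of the corresponding function $fp$ from Section 3.2. It is recursive and describes only singletons contained in $C$. The meta-IIM which ignores the description and runs $N$ shows $D^*\in UniI$. Each $M^i$ fails on the description $fp(i)$, so $D^*\notin UniJ$. Singletons belong to $J$, and Lemma 6 yields (3). □

*Proof of Theorem 16. ad (1).* Every $Fore_T$-learner is a $Fore$-learner. Conversely, Lemma 11 provides a recursive sound infinite word, and Theorem 13(1) gives $Fore\subseteq Fore_T$.

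Applying that theorem to the learners $N_d$ of a meta-IIM yields learners $M_d$ effectively in $d$, without reference to the hypothesis spaces. This proves the inclusion for $extUni$. If all $N_d$ use $\tau$, the new hypothesis spaces are effective in $d$ as well. Translating them injectively into $\tau$ proves the inclusion for $Uni$. *qed (1).*

*ad (2).* By König's lemma and Lemma 11, there are sound infinite words, but none is recursive. Apply Theorem 14 to $M^i_d$, obtaining $\eta^{i,d}$ and $N^{i,d}$. Let $D^*$ be the value set of the corresponding function $fp$.

From $d=fp(i)$ a meta-IIM can compute $i$ and run $N^{i,d}$, which learns $R_d$ with respect to $\eta^{i,d}=\varphi^d$. So $D^*\in resUniFore$. By Theorem 14(2), $M^i$ fails on $fp(i)$ for every hypothesis space, so $D^*\notin extUniFore_T$. By Theorem 14(3), all described classes belong to $Fore_T$.

Lemma 6 now gives both strong separations, and Theorem 15 gives $Fore\not\subseteq Fore_T$. *qed (2).* □

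*Proof of Theorem 17.* For hardness, by Theorem 16 it suffices to show that having a recursive path is $\Sigma_3$-hard for infinite recursive trees. This is known, cf. [9], and we include the short argument.

Fix an infinite recursive tree $Z$ without recursive paths. For an r.e. set $W$, build a tree $Z_W$ level by level, keeping a *root* $\rho$ which is initially empty. Level $t$ consists of the strings $\rho u$ of length $t$ with $u\in Z$. If $W$ receives a new element at stage $t$, reset $\rho$ afterwards to the leftmost string of level $t$.

If $W$ is infinite, the roots form a recursive path. If $W$ is finite, every path is the last root followed by a path of $Z$, and so is not recursive.

Let $S$ be a $\Sigma_3$ set. Choose a recursive $g$ such that $e\in S$ if and only if some $W_{g(e,k)}$ is infinite. List the minimal strings outside $Z$ in order of length as $\sigma_0,\sigma_1,\dots$ There are infinitely many, since otherwise $Z$ would contain all extensions of some string. Put
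$$T_e=Z\cup\bigcup_k \sigma_k Z_{W_{g(e,k)}}.$$
This tree is infinite and recursive uniformly in $e$. It has a recursive path if and only if $e\in S$.

For the upper bound we use a universal class, in the manner of the self-learning classes of Case and Kötzing [7]. Let $C_d$ be the class of recursive functions $I$-learned by the $d$-th IIM. By Lemma 7, $\{f^d\mid d\ge0,\ f\in C_d\}\in I$.

Applying Lemma 7 to $J$, we see that $I\subseteq J$ holds if and only if there is an $i$ such that, for all $d$ and $x$,
$$\tau_x\in C_d\ \Longrightarrow\ M^i_d\ \ J\text{-learns }\tau_x .$$
By Lemma 8 this implication is decidable in $\emptyset''$, so the whole condition is $\Sigma_4$. By Theorem 15 it also expresses $UniI\subseteq UniJ$. □

*Proof of Corollary 18.* The provable equalities and the provable separations form r.e. sets. By Theorem 17, neither the true equalities nor the true separations do. □

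*Proof of Corollary 19.* The proofs of Theorems 13–16 remain valid when all computations have access to $X$, while $T$ and $K$ stay fixed. By Lemma 11, $X$ computes a sound infinite word exactly if it computes a path of $T$. This gives the first assertion.

For the second, whenever $\tau_x(0),\dots,\tau_x(x+1)$ are defined and binary, exclude all infinite binary sequences beginning with these values. The remaining sequences are the paths of a recursive tree $T$. None of them is recursive, and they have measure at least $1-\sum_x2^{-x-2}=1/2$.

The set of oracles computing a path of $T$ therefore has positive measure. It is closed under finite changes, so it has measure one by Kolmogorov's zero-one law. □

## 6 Conclusions

For regular types, classical separation, uniform separation with an acceptable hypothesis space, and strong separation by singletons are the same relation. In this sense the dependencies observed in [20] are universal. The relation is nevertheless undecidable. Even the question whether one additional finite-state constraint reduces the power of a fixed type can encode an arbitrary $\Sigma_3$ statement.

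The types $Fore_T$ were built for the reduction, and they depend on the exact step in which a hypothesis is issued. It remains open whether comparison is decidable for regular constraints which tolerate delays, in the spirit of [13], or when one of the two types is $Ex$ itself.

The exact complexity of inclusion, between $\Sigma_3$ and $\Sigma_4$, is also open. So is the decidability of $resUniI\subseteq resUniJ$, because the simulation in Theorem 13 needs programs which a prescribed hypothesis space may lack.
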